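# Exact worst-case convergence of bidirectional and multidirectional discrimination

Claude

*Autonomous unpublished manuscript*

## Summary

Bidirectional distance-weighted discrimination is computed by optimizing two hyperplanes in turn, and has been reported to converge within ten steps. We show that this speed does not depend on the data. As long as no slack variable is used, each update at least halves the logarithm of the ratio of the objective to its limit, whatever the sample size, dimension or conditioning. We also find the exact worst case for any number of directions and any power loss. With $k$ directions and the reciprocal loss, the worst-case fraction of the initial logarithmic error left after $t$ updates equals the probability that $t$ tosses of a fair coin contain no run of $k-1$ heads. Progress can therefore be exponentially slow in $k$, but a change of exponent restores a rate per sweep that is uniform in $k$. The upper bounds hold for arbitrary convex constraints.

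*Some key words*: Alternating minimization; Classification; Distance-weighted discrimination; Initial value; Rényi divergence; Success run.

## 1. Introduction

Bidirectional discrimination (Huang et al., 2012) classifies by the sign of a product of two affine functions. It is fitted by holding one function fixed, solving a support vector machine or distance-weighted discrimination problem (Marron et al., 2007) for the other, and repeating. Huang et al. remark that ten steps were always enough in their experiments. This is surprising, since alternating minimization is usually slow on badly conditioned problems, and the distance-weighted loss has unbounded curvature. We ask whether any dataset can make the distance-weighted algorithm slow.

A toy example suggests an answer. Place one observation from each class at $1$ and $-1$ on the real line. Each update then multiplies the logarithm of the ratio of the two absolute scores by $-1/3$, however poor the starting point. General data give no formula for the update, but we find that they too obey a fixed rate.

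General linear convergence results for block minimization involve problem-dependent error bounds or condition numbers (Luo & Tseng, 1992; Beck & Tetruashvili, 2013). Worst cases have been studied for quadratic functions by Sun & Ye (2021), and numerically for smooth convex functions by Kamri et al. (2022). The closest earlier work concerns the product of two distributions nearest to a given joint distribution in Rényi divergence of order $\alpha>1$. Tsai et al. (2024) showed that each alternating update contracts Hilbert's projective metric by the factor $1-1/\alpha$. Burri (2025) deduced a rate for the objective and gave a quantum extension. These arguments treat two unconstrained factors and rely on closed-form updates.

Our argument uses only first-order optimality and Hölder's inequality. It applies to any number of factors, each restricted to an arbitrary convex set, and its bound is the best possible at every iteration. Section 2 describes the problem and its local minimizers, §3 gives the exact rate, and §4 treats large numbers of directions. Section 5 discusses the scope of the results. Proofs are in the Appendix.

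## 2. Multidirectional discrimination framework

### 2·1. *Review*

The training data are $x_i\in\mathbb R^d$ with labels $y_i\in\{+1,-1\}$ $(i=1,\ldots,n)$. Write $z_i=(x_i^{\mathrm T},1)^{\mathrm T}$ and $u_j=(w_j^{\mathrm T},\beta_j)^{\mathrm T}$, so that the $j$th hyperplane gives $x_i$ the score $z_i^{\mathrm T}u_j$. Bidirectional distance-weighted discrimination minimizes

$$
\sum_i\Bigl(\frac1{s_i}+C\xi_i\Bigr),\qquad s_i=y_i(z_i^{\mathrm T}u_1)(z_i^{\mathrm T}u_2)+\xi_i>0,\quad \xi_i\geqslant0,\quad \|u_1\|=\|u_2\|=1. \tag{1}
$$

We study the problem without slack, allowing $k\geqslant2$ directions and, as in generalized distance-weighted discrimination (Wang & Zou, 2018), any exponent $q>0$. The objective is

$$
F(u)=\sum_{i=1}^n\Bigl(y_i\prod_{j=1}^k z_i^{\mathrm T}u_j\Bigr)^{-q},\qquad \|u_1\|=\cdots=\|u_k\|=1, \tag{2}
$$

with $F(u)=\infty$ unless every bracket is positive. Shrinking $u_j$ increases $F$, so the spheres may be replaced by balls in any minimization.

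A starting point consists of unit vectors $u_1,\ldots,u_{k-1}$ for which some $u_k$ makes $F$ finite. Update $t=0,1,\ldots$ minimizes $F$ over the direction $u_j$ with $j\equiv t \pmod k$. We denote the resulting value by $F_t$, which is nonincreasing in $t$. A sweep consists of $k$ updates.

Any run of the alternating algorithm for (1) in which the slack variables vanish is a run for (2) with $k=2$ and $q=1$. They do vanish if $C>F_0^2$, because a positive optimal $\xi_i$ forces $s_i=C^{-1/2}$ and so costs more than $F_0$.

This covers every fixed $C$ in the usual high-dimensional limit with $n$ fixed. If the matrix $(z_i^{\mathrm T}z_l/d)$ has a positive definite limit and the starting scores are of exact order $d^{1/2}$, then $u_2$ can give scores of that order with any required signs. Hence $F_0=O(1/d)$.

### 2·2. *Starting points and local minimizers*

A *cell* is a nonempty set of those $u$ with $F(u)<\infty$ that share the same signs of all the scores $z_i^{\mathrm T}u_j$. The labels and the signs for $k-1$ directions determine the signs for the remaining one. The algorithm therefore never leaves the cell in which it starts.

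THEOREM 1. *Each cell contains exactly one local minimizer $u^*$ of* (2). *With $F^*=F(u^*)$, every $u$ in that cell satisfies*

$$
\sum_{j=1}^k\|u_j-u_j^*\|^2\leqslant\frac2q\log\frac{F(u)}{F^*}. \tag{3}
$$

*If $z_1,\ldots,z_n$ are linearly independent, there are $2^{(k-1)n}$ cells.*

For $k=2$ and linearly independent $z_i$, every division of each class into two subclusters is thus displayed by some local minimizer. The starting point chooses the division, and the iteration finds the best hyperplanes for it.

From now on $u^*$ is the minimizer in the starting cell, and we measure the error by

$$
g_t=\log(F_t/F^*).
$$

Let $m=\min_{i,\,j<k}|z_i^{\mathrm T}u_j|/\|z_i\|$ be the angular margin of the starting point. Since $F_0\leqslant F(u_1,\ldots,u_{k-1},u_k^*)$ and $|z_i^{\mathrm T}u_j^*|\leqslant\|z_i\|$,

$$
g_0\leqslant q(k-1)\log(1/m). \tag{4}
$$

## 3. The exact rate of convergence

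### 3·1. *General case*

Put $p=1/(1+q)$. Let $P_t$ be the probability that $t$ independent tosses of a coin with head probability $p$ contain no run of $k-1$ heads. Conditioning on the position of the first tail gives

$$
P_0=\cdots=P_{k-2}=1,\qquad P_t=\sum_{r=1}^{k-1}(1-p)p^{r-1}P_{t-r}\quad(t\geqslant k-1). \tag{5}
$$

THEOREM 2. *For every dataset and every starting point,*

$$
g_t\leqslant\sum_{r=1}^{k-1}(1-p)p^{r-1}g_{t-r}\qquad(t\geqslant k-1). \tag{6}
$$

*Consequently $g_t\leqslant P_t\,g_0$ for all $t\geqslant0$.*

THEOREM 3. *For every $k\geqslant2$, $q>0$, $\epsilon>0$ and integer $T\geqslant0$, there are a dataset containing both classes and a starting point such that $g_0>0$ and*

$$
g_t\geqslant(P_t-\epsilon)\,g_0\qquad(t=0,\ldots,T).
$$

Together these theorems say that

$$
\sup\, g_t/g_0=P_t\qquad(t=0,1,\ldots),
$$

where the supremum is over all sample sizes, dimensions, datasets and starting points with $g_0>0$.

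For $q=1$, the worst case is $2^{-t}$ with two directions. With three directions it is $1,1,3/4,5/8,8/16,13/32,\ldots$, a Fibonacci number divided by $2^t$, so its rate of decay is half the golden ratio. After ten sweeps, $P_t$ is about $10^{-6}$, $0{\cdot}002$, $0{\cdot}04$ and $0{\cdot}17$ for $k=2,3,4$ and $5$, respectively.

### 3·2. *Two directions case*

Combining (3), (4) and (6) gives the following result for the original method.

COROLLARY 1. *Let $k=2$ and $q=1$. After update $t\geqslant1$,*

$$
\tfrac12\bigl(\|u_1-u_1^*\|^2+\|u_2-u_2^*\|^2\bigr)\leqslant g_t\leqslant2^{-t}\log(1/m),\qquad F_t^2/F_{t-1}\leqslant F^*\leqslant F_t .
$$

Suppose that the starting hyperplane passes so close to a data point that $m=10^{-16}$. Ten sweeps still give a relative error below $4\times10^{-5}$ in the objective, and both directions are then within $0{\cdot}01$ of their limits. This holds for every $n$ and $d$.

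The last pair of inequalities provides a stopping rule: the error remaining in $\log F$ never exceeds its most recent decrease.

## 4. Many directions

### 4·1. *Slow and terminal phases*

When $q=1$, the union bound gives $P_t\geqslant1-t2^{1-k}$. Halving the error can therefore take at least $2^{k-2}$ updates. The datasets in Theorem 3 have very large $g_0$, and the next result shows that exponential slowness requires this.

THEOREM 4. (i) *Let $K=1+(k-1)(1+kq)$, so that $K=k^2$ when $q=1$. For every dataset and every starting point,*

$$
F_t-F^*\leqslant(1-1/K)(F_{t-k+1}-F^*)\qquad(t\geqslant k-1).
$$

(ii) *Let $q=1$ and take the two-point dataset of* §1. *For all large $k$ there is a starting point for which*

$$
\lim_{t\to\infty}(F_t-F^*)^{k/t}=1-24\pi^2k^{-2}+O(k^{-3}).
$$

For $q=1$, the number of sweeps needed to halve $F_t-F^*$ is thus of exact order $k^2$ in the worst case. In logarithmic coordinates, the iteration in part (ii) is an instance of the quadratic example of Sun & Ye (2021).

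### 4·2. *Choice of exponent*

The loss in (1) can be extended to $k$ directions by taking $q=1/(k-1)$ instead of $q=1$. Then $p=1-1/k$, and induction in (5) gives $P_t\leqslant p^{t-k+2}$. Theorem 2 and (4) yield the following bound.

COROLLARY 2. *If $q=1/(k-1)$, then after $\nu\geqslant1$ sweeps*

$$
g_{k\nu}\leqslant e^{1-\nu}\log(1/m),
$$

*for every dataset, starting point and number of directions.*

This exponent also supplies good starting points for $q=1$, because the cells do not depend on $q$. Write $F$ and $\tilde F$ for the objectives with exponents $1$ and $1/(k-1)$. Then $F\leqslant\tilde F^{k-1}\leqslant n^{k-2}F$, so $\lceil1+\log\log(e/m)\rceil$ sweeps on $\tilde F$ reach a point with $F\leqslant(en)^{k-1}F^*$. By Theorem 4(i), a further

$$
\bigl\lceil k^2\{(k-1)\log(en)+\log(1/\epsilon)\}\bigr\rceil
$$

sweeps on $F$ give relative error at most $\epsilon$. The total is polynomial in $k$ and doubly logarithmic in $1/m$.

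## 5. Scope of the results

The proofs of Theorems 2 and 4(i) use only that the positive vectors being multiplied range over convex sets, and that the minima exist. They therefore allow additional convex constraints on each direction, such as an $\ell_1$ bound.

They also apply to the Rényi divergence of order $\alpha=1+q$ between a distribution $Q$ on a finite product space and a product distribution,

$$
D_\alpha=q^{-1}\log\sum Q^{\alpha}(Q_1\cdots Q_k)^{-q}.
$$

Here the sum is over the support of $Q$, and the weight $Q^\alpha$ can be absorbed into the first factor. If each $Q_j$ ranges over a convex family of positive distributions and the minima exist, cyclic minimization leaves at most the fraction $P_t$ of the initial excess divergence. For $k=2$ this fraction is $(1-1/\alpha)^t$, which agrees with the rate that Tsai et al. (2024) and Burri (2025) obtained without constraints.

Some restriction on slack is necessary. If $C\leqslant\min_i\|z_i\|^{-4}$, minimizing (1) over the $\xi_i$ leaves

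$$
2nC^{1/2}-Cu_1^{\mathrm T}\Bigl(\sum_iy_iz_iz_i^{\mathrm T}\Bigr)u_2,
$$

and the algorithm becomes the power method. For oppositely labelled observations at $1$ and $-1-\epsilon$, the two eigenvalues have distinct moduli that both tend to $2$ as $\epsilon\to0$. Convergence is then arbitrarily slow.

The loss also matters, as is suggested by the fact that $P_t\to1$ when $q\to\infty$. The bidirectional support vector machine without slack minimizes $(\|w_1\|^2+\|w_2\|^2)/2$ subject to $y_i(z_i^{\mathrm T}u_1)(z_i^{\mathrm T}u_2)\geqslant1$. Take eight orthonormal points, two for each pair of signs, labelled by the product of the signs. Let both intercepts be zero. Within each pair of points, let the absolute scores be $c$ and $1/c$ in the first direction, and $1/c$ and $c$ in the second.

Each direction satisfies the Karush–Kuhn–Tucker conditions of its subproblem, since all constraints are active and its signed scores sum to zero. The algorithm therefore stops with objective $4(c^2+c^{-2})$, although the value $8$ is attainable with the same signs.

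## Appendix

### *Preliminaries*

Products, ratios, powers and inequalities of vectors are taken entrywise, and $\langle a\rangle$ is the sum of the entries of $a$.

Fix the signs that define a cell. As $u_j$ ranges over the part of the unit ball with those signs, its vector of absolute scores ranges over a convex set $A_j\subset(0,\infty)^n$. In these terms $F=\langle(a_1\cdots a_k)^{-q}\rangle$ with $a_j\in A_j$.

Let $A\subset(0,\infty)^n$ be convex and let $c$ be a positive vector. The function $a\mapsto\langle ca^{-q}\rangle$ is strictly convex. By first-order optimality, $b\in A$ is its unique minimizer over $A$ if and only if

$$
\langle\ell a/b\rangle\leqslant\langle\ell\rangle\quad(a\in A),\qquad\text{where }\ell=cb^{-q}. \tag{A1}
$$

### *Proof of Theorem* 1

The scores are bounded, so $F\to\infty$ at the boundary of a cell. Hence $F$ attains its minimum over the cell.

Let $u^*$ be any local minimizer in the cell, and let $\pi_i$ be the $i$th term of $F(u^*)$ divided by $F^*$. The Lagrange condition says that $\sum_i\pi_iz_i/(z_i^{\mathrm T}u_j^*)$ is a multiple of $u_j^*$. Taking the inner product with $u_j^*$ shows that the multiple is $1$.

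For $u$ in the same cell, the ratios $\rho_{ij}=z_i^{\mathrm T}u_j/z_i^{\mathrm T}u_j^*$ are therefore positive and satisfy $\sum_i\pi_i\rho_{ij}=u_j^{\mathrm T}u_j^*$. Two applications of Jensen's inequality give

$$
\log\frac{F(u)}{F^*}=\log\sum_i\pi_i\prod_j\rho_{ij}^{-q}
\geqslant-q\sum_{i,j}\pi_i\log\rho_{ij}
\geqslant-q\sum_j\log(u_j^{\mathrm T}u_j^*).
$$

Since $-\log(u_j^{\mathrm T}u_j^*)\geqslant1-u_j^{\mathrm T}u_j^*=\|u_j-u_j^*\|^2/2$, this proves (3), and (3) implies uniqueness. The same argument with only one direction free shows that every update exists and is unique.

If the $z_i$ are linearly independent, every sign pattern is attainable. For each $i$, exactly $2^{k-1}$ choices of the $k$ signs have product $y_i$. □

### *Proof of Theorem* 2

Fix $t\geqslant k-1$, and relabel the directions so that updates $t-k+1,\ldots,t$ concern directions $1,\ldots,k$. Let $b_j$ be the vector of absolute scores produced for direction $j$. For $j\geqslant2$, let $a_j$ be the vector that it replaces. Let $a_j^*$ be the vector of absolute scores of $u_j^*$. Put

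$$
\ell_j=(b_1\cdots b_j\,a_{j+1}\cdots a_k)^{-q},\qquad \ell^*=(a_1^*\cdots a_k^*)^{-q},
$$

so that $\langle\ell_j\rangle=F_{t-k+j}$ and $\langle\ell^*\rangle=F^*$.

Define comparison vectors

$$
c_1=a_1^*,\qquad c_j=a_j^{\,1-p^{j-1}}(a_j^*)^{p^{j-1}}\quad(j=2,\ldots,k).
$$

By the inequality of arithmetic and geometric means, each $c_j$ is bounded above by a member of $A_j$. Condition (A1) and the optimality of $b_k$ therefore give

$$
\langle\ell_jc_j/b_j\rangle\leqslant F_{t-k+j}\quad(j<k),\qquad F_t\leqslant\langle(b_1\cdots b_{k-1}c_k)^{-q}\rangle. \tag{A2}
$$

We claim that

$$
(b_1\cdots b_{k-1}c_k)^{-q}=(\ell^*)^{p^{k-1}}\prod_{j=1}^{k-1}(\ell_jc_j/b_j)^{qp^{k-j}}. \tag{A3}
$$

To verify this, use $qp^r=p^{r-1}-p^r$ to collect the exponents on the right.

- For $l<k$, the exponent of $b_l$ is $-q(1-p^{k-l})-qp^{k-l}=-q$.
- The factors $\ell_j$ with $j<l$ give $a_l$ the exponent $-q(p^{k-l}-p^{k-1})$.
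- The factor $\ell^*$ gives $a_l^*$ the exponent $-qp^{k-1}$.

The last two contributions combine to give $c_l^{-qp^{k-l}}$. For $l<k$ this cancels the factor $c_l^{qp^{k-l}}$, and for $l=k$ it equals $c_k^{-q}$. This proves (A3).

The exponents $p^{k-1}$ and $qp^{k-j}$ $(j=1,\ldots,k-1)$ sum to one. Hölder's inequality, applied to (A3) and combined with (A2), gives

$$
F_t\leqslant(F^*)^{p^{k-1}}\prod_{r=1}^{k-1}F_{t-r}^{\,qp^r}.
$$

As $qp^r=(1-p)p^{r-1}$, this is (6). Finally, $g_t\leqslant g_0$ for $t\leqslant k-2$, so induction using (5) gives $g_t\leqslant P_tg_0$. □

### *Proof of Theorem* 3

We first construct polytopes on which cyclic minimization attains the rate, and then realize them by data.

*Step* 1: *an array of exponents.* Let $s\in\{0,\ldots,T\}$ and $r\in R=\{-k+1,\ldots,T+k\}$. We define numbers $v_{r,s}$, which are zero except as follows.

If $s\leqslant k-2$, put $v_{s-k+1,s}=1$. If $s\geqslant k-1$, put

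$$
S_{r,s}=\sum_{h=s-k+1}^{r}(1-p)p^{r-h}P_h\qquad(s-k\leqslant r<s),
$$

$$
v_{r,s}=S_{r,s}-S_{r-1,s}=(1-p)(P_r-S_{r-1,s})\qquad(s-k<r<s). \tag{A4}
$$

The numbers in (A4) are positive. Indeed, if $r\geqslant k-1$, then $S_{r-1,s}$ consists of at most $k-2$ of the $k-1$ positive terms that sum to $P_r$ in (5). If $r\leqslant k-2$, then $S_{r-1,s}<1=P_r$.

For $0\leqslant t\leqslant T$, let

$$
H_{t,s}=\sum_{r=t-k+1}^{t}v_{r,s}+v_{t,s}/q .
$$

We claim that

$$
H_{t,t}=P_t,\qquad H_{t,s}\leqslant P_t\quad(s>t),\qquad H_{t,s}<P_t\quad(s<t). \tag{A5}
$$

If $s\leqslant k-2$, then $H_{t,s}=1=P_t$ for $t\leqslant s$, and $H_{t,s}=0$ for $t>s$. If $s\geqslant k-1$, there are four cases.

- For $s=t$, we have $H_{t,t}=S_{t-1,t}=P_t$ by (5).
- For $t<s<t+k$, we have $H_{t,s}=S_{t-1,s}+(1+1/q)v_{t,s}=P_t$, since $(1+1/q)(1-p)=1$.
- For $s\geqslant t+k$, we have $H_{t,s}=0$.
- For $s<t$, the nonzero terms have $t-k<r<s$. For these, $S_{r-1,s}\geqslant S_{r-1,t}$ and so $v_{r,s}\leqslant v_{r,t}$. Also $v_{t-1,s}=0<v_{t-1,t}$. Hence $H_{t,s}<H_{t,t}$.

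This proves (A5). We can therefore fix $\kappa\in(0,1)$ so close to $1$ that $\kappa^T>1-\epsilon$ and

$$
\kappa^sH_{t,s}<\kappa^tP_t\qquad(s\neq t). \tag{A6}
$$

*Step* 2: *polytopes.* For $L>0$ and $r\in R$, define $b_r\in(0,2]^{T+1}$ by

$$
b_r(s)=2\quad(s=r),\qquad b_r(s)=\exp(-L\kappa^sv_{r,s}/q)\quad(s\ne r).
$$

For $r>T$, every entry of $b_r$ equals $1$. Let $R_j=\{r\in R:r\equiv j \pmod k\}$, and let $B_j$ be the convex hull of $\{b_r:r\in R_j\}$.

Fix $0\leqslant t\leqslant T$, take $j\equiv t\pmod k$, and put $\ell=(b_{t-k+1}\cdots b_t)^{-q}$ and $\Phi_t=\langle\ell\rangle$. Then $\ell(t)=2^{-q}\exp(L\kappa^tP_t)$. For $s\neq t$, (A6) gives

$$
\ell(s)\leqslant\ell(s)/b_t(s)\leqslant\exp(L\kappa^sH_{t,s})=o\{\ell(t)\},\qquad L\to\infty .
$$

For $r\neq t$ we have $b_r(t)\leqslant1$, and so $\langle\ell b_r/b_t\rangle\leqslant\{1/2+o(1)\}\ell(t)$. Thus (A1) holds at every vertex of $B_j$, and by linearity throughout $B_j$, when $L$ is large. It follows that

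$$
b_t\text{ is the unique minimizer of }\langle(b_{t-k+1}\cdots b_{t-1}a)^{-q}\rangle\text{ over }a\in B_j, \tag{A7}
$$

and that $\log\Phi_t=L\kappa^tP_t+O(1)$.

*Step* 3: *data.* Fix such an $L$, and let $0<\delta<1$. Take $d=|R|=T+2k$. Parameterize $w\in\mathbb R^d$ by $\lambda=(\lambda_r)_{r\in R}$ through an invertible linear map such that

$$
\|w\|^2=\sum_{j=1}^k\Bigl(\sum_{r\in R_j}\lambda_r\Bigr)^2+\delta\|\lambda\|^2 .
$$

Define observations $x_0,\ldots,x_T$ in the positive class, and $x_r'$ $(r\in R)$ in the negative class, by the identities

$$
x_s^{\mathrm T}w=\delta^{-1}\sum_r\lambda_rb_r(s),\qquad (x_r')^{\mathrm T}w=-\delta^{-2}\lambda_r .
$$

For $u=(w^{\mathrm T},\beta)^{\mathrm T}$, put

$$
a(u)=\sum_r\lambda_rb_r+\delta\beta(1,\ldots,1)^{\mathrm T},\qquad h_r(u)=\lambda_r-\delta^2\beta .
$$

The scores of the two classes are $a(u)/\delta$ and $-h_r(u)/\delta^2$.

Call $u$ admissible for direction $j$ if $\|u\|\leqslant1$, $a(u)>0$, $h_r(u)>0$ for $r\in R_j$, and $h_r(u)<0$ for $r\notin R_j$. Each $x_r'$ then has exactly one negative score among the $k$ directions, so these signs agree with the labels. With these signs,

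$$
\delta^{-kq}F=\Bigl\langle\prod_ja(u_j)^{-q}\Bigr\rangle+\delta^{kq}\sum_{r\in R}\prod_j|h_r(u_j)|^{-q}. \tag{A8}
$$

We need two facts.

(a) For admissible $u$, the vector $\lambda$ is bounded uniformly in $\delta$. Moreover, as $\delta\to0$, every limit point of $a(u)$ is bounded above by a member of $B_j$. Indeed, $\lambda_r>-\delta^2$ on $R_j$, $\lambda_r<\delta^2$ off $R_j$, and the sum over each $R_l$ lies in $[-1,1]$. Any limit of $\lambda$ is thus nonpositive off $R_j$, and is nonnegative on $R_j$ with sum at most one there.

(b) For $r\in R_j$ and $0<\eta<1$, give $\lambda$ the entries $\eta/d$ on $R_j$ and $-\eta/d$ elsewhere, and then add $1-\eta$ to entry $r$. Since $\|\lambda\|_1=1$, we have $(1-\eta)^2\leqslant\|w\|^2\leqslant1+\delta$. Take $\beta=0$, and call the normalized vector $u^{r,\eta}$. Then $a(u^{r,\eta})\to b_r$ as $(\eta,\delta)\to(0,0)$, and $|h_{r'}(u^{r,\eta})|\geqslant\eta/(2d)$ for all $r'$. For small $\eta$, the vector $u^{r,\eta}$ is admissible for direction $j$.

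*Step* 4: *the iterates.* Start from $u^{(r)}=u^{r,\eta}$ with $\eta=\delta^{1/2}$ $(r=-k+1,\ldots,-1)$. Let $u^{(t)}$ be the direction computed at update $t$, and put

$$
\omega_{t,r}=\delta^{kq}\prod_{t-k<l<t}|h_r(u^{(l)})|^{-q}.
$$

By (b), as $\delta\to0$, we have $a(u^{(l)})\to b_l$ for $l<0$ and $\omega_{0,r}\to0$ for all $r$.

Suppose, for some $0\leqslant t\leqslant T$, that $a(u^{(l)})\to b_l$ for all $l<t$ and $\omega_{t,r}\to0$ for all $r$. Compare $u^{(t)}$ with $u^{t,\eta}$ in (A8), letting first $\delta$ and then $\eta$ tend to zero. This gives $\limsup\delta^{-kq}F_t\leqslant\Phi_t$.

Any limit point $a$ of $a(u^{(t)})$ is therefore positive and satisfies $\langle(b_{t-k+1}\cdots b_{t-1}a)^{-q}\rangle\leqslant\Phi_t$. The left side is strictly decreasing in each entry of $a$, so (a) and (A7) force $a=b_t$. Hence the first term of (A8) tends to $\Phi_t$, and the second tends to zero.

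Now $\omega_{t+1,r}$ is the $r$th summand of that second term multiplied by $|h_r(u^{(t-k+1)})|^q$, which is bounded by (a). So $\omega_{t+1,r}\to0$. By induction, $\delta^{-kq}F_t\to\Phi_t$ for $t=0,\ldots,T$.

Finally, for small $\delta$,

$$
3^{-kq}\leqslant\delta^{-kq}F^*\leqslant T+2 .
$$

The lower bound follows from (a), since the entries of members of $B_j$ are at most $2$. The upper bound follows from (b) with $r=T+1,\ldots,T+k$ and a small fixed $\eta$.

Choosing $\delta$ small enough for each $L$, we obtain $g_t=L\kappa^tP_t+O(1)$ as $L\to\infty$. Thus $g_t/g_0\to\kappa^tP_t>P_t-\epsilon$ for $t=0,\ldots,T$. □

### *Proof of Theorem* 4

(i) We use the notation of the proof of Theorem 2. Put $\rho_j=a_j^*/b_j$. By (A1), $\langle\ell_j(\rho_j-1)\rangle\leqslant0$, so

$$
F^*\geqslant\Bigl\langle\ell_k\prod_{j=1}^k\rho_j^{-q}+q\sum_{j=1}^k\ell_j\rho_j\Bigr\rangle-q\sum_{j=1}^k\langle\ell_j\rangle .
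$$

Let $\bar\ell$ and $\tilde\ell$ be the entrywise arithmetic and geometric means of $\ell_k,\ell_1,\ldots,\ell_k$, with weights proportional to $1,q,\ldots,q$. By the inequality of means, the first term on the right is at least $(1+kq)\langle\tilde\ell\rangle$. Therefore

$$
F_t-F^*\leqslant(1+kq)\langle\bar\ell-\tilde\ell\rangle. \tag{A9}
$$

For numbers in $[\mu,M]\subset(0,\infty)$, a weighted arithmetic mean exceeds the corresponding harmonic mean by at most $(M^{1/2}-\mu^{1/2})^2$ (Shisha & Mond, 1967). This follows by averaging $x+\mu M/x\leqslant\mu+M$ and using $x+\mu M/x\geqslant2(\mu M)^{1/2}$ at the harmonic mean. The geometric mean is at least the harmonic mean, so the Cauchy–Schwarz inequality gives

$$
\bar\ell-\tilde\ell\leqslant\bigl(\max_j\ell_j^{1/2}-\min_j\ell_j^{1/2}\bigr)^2\leqslant(k-1)\sum_{j=2}^k(\ell_{j-1}^{1/2}-\ell_j^{1/2})^2. \tag{A10}
$$

By (A1), $\langle\ell_ja_j/b_j\rangle\leqslant\langle\ell_j\rangle$ for $j\geqslant2$. Jensen's inequality for the decreasing convex function $x^{-q/2}$ then gives

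$$
\langle(\ell_{j-1}\ell_j)^{1/2}\rangle=\langle\ell_j(a_j/b_j)^{-q/2}\rangle\geqslant\langle\ell_j\rangle .
$$

Hence $\langle(\ell_{j-1}^{1/2}-\ell_j^{1/2})^2\rangle\leqslant\langle\ell_{j-1}\rangle-\langle\ell_j\rangle$. Summing over $j$ and using (A9) and (A10), we obtain

$$
F_t-F^*\leqslant(K-1)(F_{t-k+1}-F_t),
$$

which rearranges to (i).

(ii) The vectors $z_1=(1,1)^{\mathrm T}$ and $z_2=(-1,1)^{\mathrm T}$ are orthogonal and have equal length. Each $A_j$ is therefore the positive quadrant of a disc, on which $\langle c/a\rangle$ is minimized by $a\propto c^{1/3}$.

Let $\theta_t$ be the logarithm of the ratio of the two absolute scores produced at update $t$. The starting values $\theta_{-k+1},\ldots,\theta_{-1}$ can be chosen freely. Direct calculation gives

$$
3\theta_t+\theta_{t-1}+\cdots+\theta_{t-k+1}=0,\qquad
\frac{F_t}{F^*}=\cosh\Bigl(\frac12\sum_{r=0}^{k-1}\theta_{t-r}\Bigr)\prod_{r=0}^{k-1}(\cosh\theta_{t-r})^{1/2}.
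$$

The recurrence has the solution $\theta_t=\operatorname{Re}e^{\zeta t}$ whenever $e^\zeta\ne1$ and $e^{(k-1)\zeta}(3e^\zeta-2)=1$. Near zero, $\log(3e^\zeta-2)=3\zeta-\psi(\zeta)$, where $\psi(\zeta)=3\zeta^2+O(\zeta^3)$ is analytic. It suffices to solve

$$
\zeta=\{2\pi\mathrm i+\psi(\zeta)\}/(k+2).
$$

For large $k$, the right side is a contraction of the disc $|\zeta|\leqslant7/k$. Its fixed point satisfies $\zeta=2\pi\mathrm i/(k+2)+O(k^{-3})$. Substituting this back gives $\operatorname{Re}\zeta=-12\pi^2k^{-3}+O(k^{-4})$.

Since $e^\zeta$ is not real, $\theta_t^2+\theta_{t-1}^2$ lies between two positive multiples of $\exp(2t\operatorname{Re}\zeta)$. By the formula for $F_t/F^*$, the same holds for $F_t-F^*$ as $t\to\infty$. The limit in (ii) is therefore $\exp(2k\operatorname{Re}\zeta)=1-24\pi^2k^{-2}+O(k^{-3})$. □
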